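# THE PRICE OF DETERMINISM: SHARP MEMORY–REGRET TRADEOFFS FOR SEQUENCE LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequence layer with bounded state cannot keep up with a comparator that memorizes every key. *In-Context Regret* quantifies this with an entropy lower bound, which has no matching upper bound and vanishes at one bit per stored coordinate. We determine the tradeoff from both sides. Consider arbitrary streams of length $T$ over $n$ keys, with values in the unit ball of $\mathbb R^d$, and a state of $m=rnd$ bits. Once $d$ is polylogarithmic in $T/n$, the minimax regret of deterministic layers is $\Theta(T4^{-r/3}+n\log(4T/n))$, with absolute constants. For randomized layers it is $(\frac12+o(1))T4^{-r}+n(T/n)^{o(1)}$. At small regret, determinism therefore triples the state. The deterministic lower bound holds in every dimension, for any joint encoding of the keys and any time-varying update rule. Its proof rewrites blocks of the stream without changing the states between them. The randomized layer keeps a small random set of coordinates at high precision, and their negative regret pays for neglecting the others.

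## 1 INTRODUCTION

How many bits does a layer need in order to predict as well as the best lookup table? *In-Context Regret* (Anonymous, 2027; ICR below) treats a sequence layer as an online learner on its key–value stream. Its Theorem 3.3(a) stores $n$ random sign vectors of dimension $d$ in $m=rnd$ bits. It shows that the squared recall error is at least $h_2^{-1}((1-r)_+)$, where $h_2$ is the binary entropy.

That argument prices the *storage* of a table. On a general stream, keys return with different values, so the layer must also *maintain* the table within the same $m$ bits. We show that the cost of maintenance depends on whether the layer may randomize (Table 1).

- **A lower bound beyond storage** (§3.2). Every deterministic layer has regret $\Omega(T4^{-r/3})$, for all $n,d,m$ and $T\ge n$. A rounded delta rule matches this rate. The exponent was previously known for one scalar and time-invariant machines (Dar & Feder, 2014).
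- **A layer that pays only for storage** (§3.1, §4.2). A randomized layer attains the rate–distortion limit $\frac12T4^{-r}$ on every stream, including the leading constant. Its additive cost per key is subpolynomial in $T/n$.
- **The frontier** (Corollaries 3.5 and 3.6). Regret $\varepsilon$ per round costs $\frac12\log_2\frac1{2\varepsilon}+o(1)$ bits per coordinate with randomness, and $\frac32\log_2\frac1\varepsilon+O(1)$ without it. We also identify the limiting randomized curve for ICR's sign values.

Table 1: **Squared-error regret per round at $r$ bits per coordinate**, with $\tau=T/n$. Our upper bounds assume $d\ge\operatorname{polylog}\tau$.

| Result | Setting | Rate |
|---|---|---|
| ICR, Theorem 3.3(a) | store, then recall | $\ge h_2^{-1}((1-r)_+)$ |
| Dar & Feder (2014) | $n=d=1$, deterministic, no clock, $T\to\infty$ | $\Theta(4^{-r/3})$ |
| Wu et al. (2026) | $n=1$, i.i.d. Gaussian, error of the final estimate | $\Theta(4^{-r})$ plus sampling terms |
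| **This paper** | all streams, deterministic | $\Theta(4^{-r/3}+\log(4\tau)/\tau)$ |
| **This paper** | all streams, randomized | $(1+o(1))4^{-r}+\tau^{-1+o(1)}$ |

## 2 BOUNDED-STATE LAYERS AS ONLINE LEARNERS

**Setting.** Keys lie in $[n]$ and values in the Euclidean unit ball of $\mathbb R^d$. A *deterministic $m$-bit layer* has at most $2^m$ states, a fixed initial state $s_0$, and measurable maps
$$\hat v_t=\mathrm{pred}_t(s_{t-1},k_t),\qquad s_t=\mathrm{update}_t(s_{t-1},k_t,v_t).$$
A *randomized* layer is a deterministic one selected by a random seed that is independent of the stream.

**Definition 2.1 (Minimax regret).** *As in ICR, regret against the memorizing comparator is*
$$R_T=\sum_{t\le T}\tfrac12\|\hat v_t-v_t\|^2-\min_{f:[n]\to\mathbb R^d}\sum_{t\le T}\tfrac12\|f(k_t)-v_t\|^2 .$$
*Let $\mathcal R^{\rm det}$ and $\mathcal R^{\rm rand}$ be the infimum of $\sup_{\rm streams}\mathbb ER_T$ over deterministic and randomized $m$-bit layers, respectively.*

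Throughout, $T\ge n$ and
$$r=\frac m{nd},\qquad \tau=\frac Tn,\qquad \Lambda=\log_2(4\tau).$$
The letters $c,C$ and the constants in $O(\cdot)$ denote positive absolute constants.

**What is charged.** The lower bounds give the layer its clock and seed for free. Our constructions use neither allowance: their maps are time-invariant, and their counters and seed are part of the state. If the $n$ keys are unknown members of a universe of size $U$, a directory adds $n\log_2(U+1)$ bits. Computation within a round is unrestricted.

## 3 THE MEMORY–REGRET TRADEOFF, FROM BOTH SIDES

The layers are defined in §4, and all proofs are in Appendix A. Theorems 3.2 and 3.3(a) carry the new arguments. The bounds that match them adapt classical ones.

### 3.1 UPPER BOUNDS: WHAT $m$ BITS ACHIEVE

**Theorem 3.1 (Rounded-Delta).** *If $d\ge\Lambda$, then $\mathcal R^{\rm det}\le C\,(T4^{-r/3}+n\Lambda)$.*

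**Theorem 3.2 (Scout-Ladder).** *Let $0<\delta\le\frac12$ and $d\ge(\Lambda/\delta)^8$. Then*
$$\mathcal R^{\rm rand}\le(1+C\delta)\,\frac T2\,4^{-r}+n\exp\!\Big(\frac C\delta\log^2\frac\Lambda\delta\Big).$$
*The layer draws a seed of $O(\delta^{-1}\log^2(\Lambda/\delta))$ bits once and is deterministic afterwards.*

### 3.2 THE LOWER BOUND: DETERMINISM TRIPLES THE STATE

**Theorem 3.3 (Lower bounds).** *The following hold for all $n,d\ge1$, $m\ge0$ and $T\ge n$.*

(a) Maintenance. $\;\mathcal R^{\rm det}\ge c\,T\,4^{-r/3}$.

(b) Storage. $\;\mathcal R^{\rm rand}\ge(5d)^{-1/d}\,\frac T2\,4^{-r}$.

(c) Estimation. $\;\mathcal R^{\rm det}\ge\mathcal R^{\rm rand}\ge c\,n\Lambda$.

The proof of (a) explains the factor three. At regret $\varepsilon$ per round, a deterministic state must carry information about the table, about the last $1/\varepsilon$ values of each key, and about the very last value. Each of these costs $\frac12\log_2(1/\varepsilon)-O(1)$ bits per coordinate, and the costs add.

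**Remark 3.4 (Linear comparators).** *With $n=d_k$ orthonormal keys and $d=d_v$, the best table is a matrix of Frobenius norm at most $\sqrt{d_k}$. So Theorem 3.3 also holds against ICR's linear class of that radius. In fixed dimensions, a deterministic layer needs $(\frac34-o(1))d_kd_v\log_2T$ bits for $O(\sqrt T)$ regret, and $(\frac32-o(1))d_kd_v\log_2T$ bits for $O(\log T)$ regret.*

**Corollary 3.5 (The frontier).** *If $d\ge\Lambda$, then $\mathcal R^{\rm det}=\Theta(T4^{-r/3}+n\Lambda)$. If $\tau\to\infty$ and $d\ge\Lambda^{12}$, then, uniformly in $n$ and $m$,*
$$\mathcal R^{\rm rand}=\big(\tfrac12+o(1)\big)T4^{-r}+n\tau^{o(1)}.$$
*In the latter regime, fix $\alpha>0$ and let $\tau^{\alpha-1}\le\varepsilon\le\frac12$. The least $r$ that allows regret $\varepsilon T$ is*
$$\tfrac12\log_2\tfrac1{2\varepsilon}+o(1)\ \ \text{(randomized)},\qquad \tfrac32\log_2\tfrac1\varepsilon+O(1)\ \ \text{(deterministic)}.$$

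For ICR's value set, let $D_X(r)$ be the quadratic distortion–rate function of a random variable $X$. Let $D_\pm(r)=\sup_XD_X(r)$, where $X$ ranges over laws on $[-1,1]$.

**Corollary 3.6 (Sign values).** *Restrict values to $\{\pm1/\sqrt d\}^d$, and put $\beta=h_2^{-1}((1-r)_+)$. Then*
$$\frac2T\,\mathcal R^{\rm rand}\ \ge\ D_\pm(r)\ \ge\ \max\Big\{4\beta(1-\beta),\ \frac2{\pi e}4^{-r}\Big\}.$$
*Conversely, for fixed $r,\gamma>0$, we have $\frac2T\mathcal R^{\rm rand}\le D_\pm(r)+\gamma$ whenever $\tau\ge\tau_0(r,\gamma)$ and $d\ge d_0(r,\gamma,\tau)$.*

The limiting curve is thus at least twice ICR's $\beta$, and it stays positive for $r\ge1$. The latter is possible because regret is taken over all streams, including those in which a key's value changes.

## 4 LAYERS THAT ATTAIN THE FRONTIER

Both layers run a separate copy for each key. Within a copy, time counts the presentations of that key.

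### 4.1 Rounded-Delta: the delta rule on a net

Fix an integer $H\ge1$ and an $H^{-3/2}$-net inside the unit ball. The layer predicts a net point $x_i$, with $x_1$ arbitrary, and updates
$$x_{i+1}=\mathrm{round}\big(x_i+(v_i-x_i)/q_i\big),\qquad q_i=\min\{(i+1)/2,\,H\}.$$
This is a vector form of the exponential-decay machine analysed by Dar & Feder (2014), with a warm-up schedule added.

### 4.2 Scout-Ladder: paying for stale coordinates with negative regret

To reach the storage limit, we keep almost all coordinates frozen in compressed form and refresh a few at a time. A stream can hurt such a rule by moving on the refresh time-scale. But a faster rule can follow that movement and beat every fixed table. We divide the coordinates among time-scales so that the gains cover the losses.

Let $\psi=\Lambda/\delta$, let $G$ be the least power of two with $G\ge\psi^2$, and set
$$H=\lceil\tau\rceil,\qquad\kappa=\lceil24/\delta\rceil,\qquad K=\kappa\log_2G,\qquad M=(2G)^K.$$
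Given a resolution $\sigma\in[2^{-\Lambda},1]$, put $\zeta=\delta\sigma/(3\kappa GH)$. Each copy restarts after every $H$ presentations. The stretch between restarts is a *run*.

**Time-scales.** The partition $\mathcal P_0$ cuts $\{1,2,\dots\}$ into intervals, called *cells*: first $M$ of length 1, then $M$ of length 2, then $M$ of length 4, and so on. For $0\le j<K$, draw $\phi_j$ uniformly from $[2G]$. Form $\mathcal P_{j+1}$ by merging the first $\phi_j$ cells of $\mathcal P_j$, and then each following group of $2G$ cells.

**Roles.** Pad the values with zeros to dimension $d'=\kappa G^2p$, where $p=\lceil d/(\kappa G^2)\rceil$. Split the coordinates into $\kappa G$ *lanes*, each consisting of $G$ *chunks* of dimension $p$. List $\kappa$ copies of the role *scout*, and $P_j=2^{\lfloor j/\kappa\rfloor}$ copies of the role *rung $j$* for $0\le j<K$. The list has $\kappa+\kappa(G-1)=\kappa G$ entries. Assign it to the lanes by a uniform cyclic shift.

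**Accumulators and codes.** An *accumulator* sums one chunk over one cell. After each addition it rounds to a $\zeta$-net of the ball of radius $2H$, so the means it reports have error at most $\zeta$.

To *encode* a reported mean, round its norm up to a positive multiple $\varrho$ of $\zeta$. Store $\varrho$ and the nearest centre in a fixed minimum cover of the $\varrho$-ball by balls of radius $\sigma\varrho$. If the true mean is $a$, the decoded vector $\hat a$ satisfies
$$\|\hat a-a\|\le\sigma\|a\|+3\zeta.\tag{1}$$

**Predictions.** Draw $o$ uniformly from $[G]$. All draws are independent and are shared by all runs.

- A *scout* lane has an accumulator for every chunk. It predicts the reported running mean of the current cell of $\mathcal P_0$, or zero at the cell's first round.
- A *rung $j$* lane has one accumulator. In the $u$-th cell of $\mathcal P_j$ it accumulates chunk $u+o \bmod G$, and it overwrites that chunk's code when the cell ends. It predicts zero during the first $G+1$ cells and its decoded chunks thereafter.

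## 5 RELATED WORK

**Recall capacity.** ICR's bound follows recall and copying lower bounds by Arora et al. (2024) and Jelassi et al. (2024). Recent work gives Hamming rate–distortion bounds for stored facts (Guo & Guo, 2026), and causal encoders that match such bounds (Tian, 2026). These bounds price storage. So does Theorem 3.3(b), which is Shannon's lower bound and is not claimed as new.

**Finite-memory prediction and estimation.** The closest work is Dar & Feder (2014), following Meron & Feder (2004). They obtain regret $\Theta(S^{-2/3})$ per round for scalar, deterministic, time-invariant machines with $S$ states, by studying cycles of the machine. Theorem 3.3(a) allows a clock, a finite horizon, and a state shared by all $nd$ coordinates.

Such an extension is not automatic. Scalar randomized time-invariant machines have error $\Omega(1/S)$ even on i.i.d. bits (Leighton & Rivest, 1986). This suggests the rate $2^{-r}$, yet Theorem 3.2 attains $4^{-r}$.

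For Gaussian data, Zhu & Lafferty (2014) treat quantized estimation, and Wu et al. (2026) determine the streaming risk up to constants. The latter also reuse one workspace across groups of coordinates. Our contribution is to make such reuse valid on arbitrary streams, with a sharp constant.

**Online learning and techniques.** Srinivas et al. (2022) and Peng & Rubinstein (2023) give memory–regret tradeoffs for unstructured experts. Applied to a net of the ball, the guarantees need a horizon exponential in $d$. Splitting variance over a random time-scale comes from selective prediction (Drucker, 2013; Qiao & Valiant, 2019). We add geometric weights and scouts, which make the variance terms cancel. Summing information over dyadic ages is inspired by the coin problem (Braverman et al., 2020).

## 6 OUTLOOK

The results are information-theoretic. Scout-Ladder uses covering codes, needs large $d$, and controls regret in expectation. Its additive term exceeds the lower bound $n\Lambda$ by a subpolynomial factor. Closing that gap remains open, as do the leading deterministic constant and the exponent against an adversary who sees the state but not future coins.

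## A PROOFS

### A.1 PRELIMINARIES

In this appendix, *loss* means squared error without the factor $\frac12$. Put $N=nd$. Differential entropy $h$ and mutual information $I$ are in nats. If $a$ is the mean of $(v_t)_{t\in U}$, then for every $x$,
$$\sum_{t\in U}\|x-v_t\|^2=\sum_{t\in U}\|a-v_t\|^2+|U|\,\|x-a\|^2.\tag{2}$$
We use the following known facts.

- **(F1)** A ball of radius $\varrho$ in $\mathbb R^p$ contains a $\zeta$-net of size at most $(1+2\varrho/\zeta)^p$. For $0<\sigma\le1$, it is covered by at most $Cp^{5/2}\sigma^{-p}$ balls of radius $\sigma\varrho$ (Rogers, 1963).
- **(F2)** If $X\in\mathbb R^N$ and $\hat X$ is a function of $Z$, then $h(X\mid Z)\le\frac N2\ln(2\pi e\,\mathbb E\|X-\hat X\|^2/N)$.
- **(F3)** For the standard Gaussian measure $\gamma_N$ and any law $\nu$ on $\mathbb R^N$, the quadratic transport distance satisfies $W_2^2(\nu,\gamma_N)\le2\,\mathrm{KL}(\nu\|\gamma_N)$ (Talagrand, 1996).
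- **(F4)** A sum of $q$ independent uniform variables on $[-\sqrt3,\sqrt3]$ has entropy at least $\frac12\ln(2\pi eq)-C/q$. This is the $O(1/q)$ rate in the entropic central limit theorem for laws with finite entropy and fourth moment (Bobkov et al., 2013).

### A.2 PROOF OF THEOREM 3.1 (ROUNDED-DELTA)

If $2^r<6$, predict zero, which has loss at most $T$. Otherwise take $H=\lfloor\min\{\tau,(2^r/6)^{2/3}\}\rfloor$ and $\sigma=H^{-3/2}$. The counter $i$ can stop at $2H-1$, and $2H\le2^d$. So each key needs at most $2H(3H^{3/2})^d\le2^{rd}$ states.

Fix a key and a comparator value $a$. Let $D_i=\|x_i-a\|$, and let $\tilde D_i$ be the distance from $a$ to the $i$-th update before rounding. Expanding the square gives
$$\|x_i-v_i\|^2-\|a-v_i\|^2=(q_i-1)D_i^2-q_i\tilde D_i^2+\|x_i-v_i\|^2/q_i .$$
Rounding gives $\tilde D_i^2\ge D_{i+1}^2-2\sigma D_{i+1}$, and $2\sigma q_iD_{i+1}\le\frac12D_{i+1}^2+2\sigma^2q_i^2$. Hence the right side is at most
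$$(q_i-1)D_i^2-(q_i-\tfrac12)D_{i+1}^2+4/q_i+2/H .$$
Since $q_1=1$ and $q_{i+1}\le q_i+\frac12$, the first two terms sum to at most zero. A key presented $T'$ times thus has excess loss at most $8\ln(1+T')+6T'/H$. Summing over keys and using concavity,
$$2R_T\le8n\ln(1+\tau)+6T/H=O(n\Lambda+T4^{-r/3}).\qquad\square$$

### A.3 PROOF OF THEOREM 3.2 (SCOUT-LADDER)

*Step 1: state size.* We have $\log(H/\zeta)=O(\psi)$ and $\kappa G^2=O(\psi^5)$. A key uses at most $2\kappa G$ accumulators, which cover at most $2d'/G$ coordinates. By (F1) they take $O(\psi d'/G)=O(\delta d)$ bits. Its codes take at most
$$\kappa G^2\big(p\log_2(1/\sigma)+O(\psi+\log p)\big)\le d\log_2(1/\sigma)+O\big(\psi^5(\psi+\log d)\big)$$
bits. The counter and the seed take $O(\Lambda+\delta^{-1}\log^2\psi)$ bits, and they determine all cells and roles. Since $d\ge\psi^8$, the total per key is at most $d(\log_2(1/\sigma)+C_0\delta)$ for an absolute constant $C_0$.

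Choose $\sigma=2^{C_0\delta-\min(r,\Lambda)}$. If $\sigma\le1$, the layer fits in $m$ bits. If $\sigma>1$, predict zero instead. Its loss is at most $T\le\sigma^2T$, so (6) below holds in that case too.

*Step 2: reduction to roles.* Fix a run $v_1,\dots,v_{T'}$ with $T'\le H$, and truncate all partitions to $[T']$. Let $F_j$ be the expected loss of predicting, on each cell of $\mathcal P_j$, that cell's own mean. By (2), $\Delta_j:=F_{j+1}-F_j\ge0$, and $F_K$ is at most the loss of the best constant on the run.

Let $\mathcal L_*$ and $\mathcal L_j$ be the expected losses that would result if all lanes were scouts, or all were on rung $j$. Loss is additive over lanes. A lane's predictions depend only on its own coordinates, its role and $(\phi,o)$, and its role is independent of $(\phi,o)$. Discarding the padded coordinates can only lower the loss. So the actual expected loss is at most
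$$\frac1{\kappa G}\Big(\kappa\mathcal L_*+\sum_{j<K}P_j\mathcal L_j\Big).\tag{3}$$

*Step 3: scouts.* On a cell of length $q$, the exact running means $\bar v_i$, with $\bar v_0=0$, satisfy
$$\sum_{i\le q}\|v_i-\bar v_{i-1}\|^2-\sum_{i\le q}\|v_i-\bar v_q\|^2=\sum_{i\le q}\frac{\|v_i-\bar v_{i-1}\|^2}i\le4(1+\ln q).$$
The run meets at most $M\Lambda$ cells of $\mathcal P_0$. Rounding moves a full prediction by at most $\zeta G\sqrt\kappa\le1/H$, which adds at most 5 to the run's loss. Therefore
$$\mathcal L_*\le F_0+O(M\Lambda^2).$$

*Step 4: rungs.* Let $U_1,U_2,\dots$ be the cells of $\mathcal P_j$, with means $a_1,a_2,\dots$. Before truncation, each cell except the first consists of exactly $(2G)^j$ cells of $\mathcal P_0$, and the first consists of at most that many. Since $(G+1)(2G)^j\le M$, two things follow:

- The first $G+1$ cells have total length at most $M$, so they contribute loss at most $M$.
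- For $u\ge G+2$ and $l\in[G]$, we have $|U_u|\le2|U_{u-l}|$. Indeed, any $M$ consecutive cells of $\mathcal P_0$ have lengths within a factor 2, and truncation can shorten only $U_u$.

For $u\ge G+2$, the prediction $x_u$ is constant on $U_u$. Each of its chunks was encoded from a cell $U_{u-l}$, and over the choice of $o$ this lag $l$ is uniform on $[G]$. Let $y_u$ be the vector assembled from the corresponding exact chunk means. Then
$$\mathbb E_o\|y_u\|^2=\frac1G\sum_{l=1}^G\|a_{u-l}\|^2\le1,\qquad \mathbb E_o\|y_u-a_u\|^2=\frac1G\sum_{l=1}^G\|a_{u-l}-a_u\|^2 .$$
By (1), $\|x_u-y_u\|\le\sigma\|y_u\|+3\zeta G\sqrt\kappa\le\sigma(\|y_u\|+\delta)$. Hence
$$\mathbb E_o\|x_u-y_u\|^2\le(1+\delta)^2\sigma^2.\tag{4}$$

Next fix $l\in[G]$, and let $b_u$ be the mean of the cell of $\mathcal P_{j+1}$ containing $U_u$. If $U_{u-l}$ lies in the same cell, then
$$|U_u|\,\|a_u-a_{u-l}\|^2\le2|U_u|\,\|a_u-b_u\|^2+4|U_{u-l}|\,\|a_{u-l}-b_{u-l}\|^2 .$$
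Given $\mathcal P_j$, this event has probability $1-l/(2G)\ge\frac12$, and the left side does not depend on $\phi_j$. By (2), $\mathbb E\sum_u|U_u|\|a_u-b_u\|^2=\Delta_j$. Summing over $u$ gives
$$\mathbb E\sum_{u\ge G+2}|U_u|\,\|a_u-a_{u-l}\|^2\le12\Delta_j.\tag{5}$$
Now apply (2) on each cell, together with
$$\|x_u-a_u\|^2\le(1+\delta)\|x_u-y_u\|^2+(2/\delta)\|y_u-a_u\|^2 .$$
With (4), (5) and $\kappa\ge24/\delta$, this yields
$$\mathcal L_j\le F_j+\kappa\Delta_j+(1+\delta)^3\sigma^2T'+M.$$

*Step 5: cancellation.* Since $F_j=F_K-\sum_{i\ge j}\Delta_i$,
$$\kappa(F_0-F_K)+\sum_jP_j(F_j+\kappa\Delta_j-F_K)=\sum_j\Delta_j\Big(\kappa P_j-\kappa-\sum_{i\le j}P_i\Big)\le0.$$
The inequality holds because $\sum_{i<j}P_i\ge\kappa(P_j-1)$. So (3) is at most $F_K+(1+\delta)^3\sigma^2T'+O(M\Lambda^2)$.

There are at most $n+T/H\le2n$ runs. Their best constants together lose no more than the best table. Thus
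$$2\,\mathbb ER_T\le(1+\delta)^3\sigma^2T+O(nM\Lambda^2).\tag{6}$$
Finally, $\sigma^2T\le4^{C_0\delta}(T4^{-r}+n)$ and $\ln M=O(\delta^{-1}\log^2\psi)$. $\square$

### A.4 PROOF OF THEOREM 3.3 (LOWER BOUNDS)

For a bounded random vector $X\in\mathbb R^N$ and side information $Z$, define the *conditional width*
$$w(X\mid Z)=\sup\ \tfrac1N\,\mathbb E\langle\theta,X\rangle .$$
The supremum is over couplings of $(X,Z)$ with a standard Gaussian vector $\theta$ that is independent of $Z$. The width is nonnegative and positively homogeneous in $X$.

**Lemma A.1 (Width).** *For bounded $X,X'$:*

(i) $w(X+X'\mid Z)\le w(X\mid Z)+(\mathbb E\|X'\|^2/N)^{1/2}$.

(ii) *If $h(X\mid Z)$ is finite, then $h(X\mid Z)\le N\ln\big(\sqrt{2\pi e}\,w(X\mid Z)\big)$.*

*Proof.* (i) Take a coupling of $\theta$ with $(X+X',Z)$, and sample $(X,X')$ from its conditional law given $(X+X',Z)$. Bound $\mathbb E\langle\theta,X\rangle$ by the definition and $\mathbb E\langle\theta,X'\rangle$ by Cauchy–Schwarz.

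(ii) This is the standard rescaled form of (F3). For $\lambda>0$, apply (F3) to the conditional law of $\lambda X$ given $Z$, and average over $Z$. The resulting $\theta$ is standard Gaussian given $Z$, and
$$\lambda^2\mathbb E\|X\|^2+N-2\lambda\,\mathbb E\langle\theta,X\rangle\le\lambda^2\mathbb E\|X\|^2+N\ln(2\pi)-2h(X\mid Z)-2N\ln\lambda .$$
Hence $h(X\mid Z)/N\le\frac12\ln(2\pi e)+\lambda w(X\mid Z)-1-\ln\lambda$. Minimize over $\lambda$. $\square$

**(a) Maintenance.** Take a deterministic layer with worst-case regret $R$. Put $L=\lfloor\tau\rfloor$ and $\varepsilon=24R/(nL)$. Since $nL\ge T/2$, it suffices to show $\varepsilon\ge c\,4^{-r/3}$. We may assume $\varepsilon\le\frac18$.

The bound $R$ also holds on streams of length $nL$. Indeed, such a stream can be extended by presenting a key with its own empirical mean. This leaves the comparator's loss unchanged and cannot lower the layer's.

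*Step 1: a reference stream.* Let $\mu,z_1,\dots,z_L\in\mathbb R^N$ have independent coordinates, uniform on $[-\sqrt3,\sqrt3]$. In *pass* $t$, present the keys in order, with values equal to the $n$ blocks of $(\mu+z_t)/\sqrt{12d}$. These values lie in the unit ball.

From now on, $s_t$ is the state after pass $t$, and $x_t\in\mathbb R^N$ lists the predictions of that pass multiplied by $\sqrt{12d}$. By (2), every choice of $(\mu,z)$ in the cube satisfies
$$\sum_{t\le L}\big(\|x_t-\mu-z_t\|^2-\|z_t\|^2\big)+\frac1L\Big\|\sum_{t\le L}z_t\Big\|^2\le\varepsilon NL.\tag{7}$$
Let $e_t=\mathbb E\|x_t-\mu\|^2/N$. Each block of $z_t$ is centred and independent of $\mu$ and of the prediction for that block. So the first sum in (7) has expectation $N\sum_te_t$, while the second term has expectation $N$. Therefore
$$\sum_te_t\le\varepsilon L,\qquad \varepsilon\ge1/L.\tag{8}$$

*Step 2: two states nearly determine the sum between them.* For $1\le b\le t\le L$, set
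$$Y_{t,b}=z_{t-b+1}+\dots+z_t,\qquad Z_{t,b}=(\mu,s_{t-b},s_t),\qquad w_{t,b}=w(Y_{t,b}\mid Z_{t,b}).$$
We claim that
$$\sum_{t=b}^Lw_{t,b}\le bL\sqrt\varepsilon.\tag{9}$$

Fix a residue class modulo $b$. The intervals $(t-b,t]$, with $t\in[b,L]$ in this class, partition $[L]$ apart from an initial and a final piece. For each interval choose a coupling admissible for $w_{t,b}$. Extend it to all the $z$'s of that interval by sampling them given $(Y_{t,b},Z_{t,b})$.

Build a new stream in three stages:

1. Draw $\mu$ and the states at the endpoints of all pieces from their joint law under the reference stream.
2. Draw one standard Gaussian $\theta$ independently of these.
3. Fill each interval by its chosen coupling, given $(\theta,Z_{t,b})$. Fill the two end pieces from their reference laws given $\mu$ and their endpoint states, without using $\theta$.

Each piece, jointly with $\mu$ and its two endpoint states, has its reference law. In particular, it almost surely drives the layer from the first of those states to the second. Because the layer is deterministic, running it on the new stream reproduces all the drawn states.

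A piece's contribution to the first sum in (7) depends only on $\mu$, its starting state and its own $z$'s. So this sum keeps its nonnegative expectation. Since (7) holds for every stream, the new one satisfies $\mathbb E\|\sum_tz_t\|^2\le\varepsilon NL^2$. The end pieces are independent of $\theta$, so Cauchy–Schwarz gives
$$\sum_{t\text{ in the class}}\mathbb E\langle\theta,Y_{t,b}\rangle=\mathbb E\Big\langle\theta,\sum_{t\le L}z_t\Big\rangle\le NL\sqrt\varepsilon .$$
Taking suprema over the couplings and summing over the $b$ classes proves (9).

*Step 3: three contributions to the state.* Return to the reference stream. Let $2^J$ be the largest power of two not exceeding $1/(4\varepsilon)$. By (8), $2^J\le L/4$. For $2^J\le t<L$, the chain rule gives
$$m\ln2\ \ge\ I(s_t;\mu)+\sum_{b=2,4,\dots,2^J}I\big(s_t;z_{(t-b,\,t-b/2]}\mid\mu,z_{\le t-b}\big)+I(s_t;z_t\mid\mu,z_{<t}).\tag{10}$$
All entropies below are finite, because the variables are bounded and a state reveals at most $m$ bits.

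*The table.* The vector $x_{t+1}$ is a function of $(s_t,\mu+z_{t+1})$. By (F2),
$$I(\mu;s_t,\mu+z_{t+1})\ge h(\mu)-\tfrac N2\ln(2\pi e\,e_{t+1}).$$
Also $I(\mu;\mu+z_{t+1}\mid s_t)\le N\ln2$, since $\mu+z_{t+1}$ lies in a cube of twice the side of the one on which $z_{t+1}$ is uniform. Therefore
$$I(s_t;\mu)\ge N\big(\tfrac12\ln(1/e_{t+1})-C\big).$$

*The recent past.* Let $B$ and $B'$ be the sums of the $z$'s over the older and newer halves of $(t-b,t]$. Then $B=\frac12Y_{t,b}+\frac12(B-B')$, and $\mathbb E\|B-B'\|^2=Nb$. Lemma A.1(i) gives
$$w(B\mid Z_{t,b})\le\tfrac12(w_{t,b}+\sqrt b).$$
The vector $B$ is independent of $(\mu,z_{\le t-b})$, and $Z_{t,b}$ is a function of $(\mu,z_{\le t-b},s_t)$. So the term of (10) indexed by $b$ is at least $h(B)-h(B\mid Z_{t,b})$. By (F4) and Lemma A.1(ii), this is at least
$$N\Big(\tfrac12\ln\tfrac b2-\tfrac Cb-\ln\tfrac{w_{t,b}+\sqrt b}2\Big)\ \ge\ N\Big(\tfrac12\ln2-\tfrac Cb-\tfrac{w_{t,b}}{\sqrt b}\Big).$$

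*The last pass.* In the same way, the final term of (10) is at least
$$h(z_t)-h(z_t\mid Z_{t,1})\ge N\big(\ln(1/w_{t,1})-C\big).$$

*Step 4: averaging.* Average (10) over $2^J\le t<L$, a range of at least $L/2$ values. By (8) and (9), the average of $e_{t+1}$ is at most $2\varepsilon$, and that of $w_{t,b}$ is at most $2b\sqrt\varepsilon$. Jensen's inequality gives
$$r\ln2\ \ge\ \tfrac12\ln\tfrac1{2\varepsilon}+\tfrac J2\ln2+\ln\tfrac1{2\sqrt\varepsilon}-C-\sum_{b=2,4,\dots,2^J}\Big(\tfrac Cb+2\sqrt{b\varepsilon}\Big).$$
The last sum consists of two geometric series and is $O(1)$. Moreover $2^J>1/(8\varepsilon)$. Hence $r\ln2\ge\frac32\ln(1/\varepsilon)-C$, which gives $\varepsilon\ge c\,4^{-r/3}$.

**(b) Storage.** Draw $\mu_1,\dots,\mu_n$ independently and uniformly from the unit ball, of volume $V_d$. Draw the keys independently and uniformly, and set $v_t=\mu_{k_t}$. The comparator has zero loss.

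Fix the seed, and let $\hat\mu=(\mathrm{pred}_t(s_{t-1},k))_{k\in[n]}$. Since $k_t$ is independent of $(\mu,s_{t-1})$, the expected loss in round $t$ is $\mathbb E\|\hat\mu-\mu\|^2/n$. We have $h(\mu\mid s_{t-1})\ge n\ln V_d-m\ln2$. By (F2), the expected loss is therefore at least
$$\frac d{2\pi e}V_d^{2/d}\,4^{-r}\ \ge\ \big(\pi d\,e^{1/(3d)}\big)^{-1/d}4^{-r}\ \ge\ (5d)^{-1/d}4^{-r}.$$
The first inequality applies Stirling's upper bound to $V_d=\pi^{d/2}/\Gamma(d/2+1)$. Sum over rounds and average over the seed.

**(c) Estimation.** Present the keys cyclically. Give each key and coordinate an independent uniform parameter in $[0,1]$. At each presentation, the coordinate is $1/\sqrt d$ with that probability and $-1/\sqrt d$ otherwise.

After $i$ observations, a parameter has expected posterior variance $1/(6(i+2))$. At the next presentation, any predictor thus loses at least $2/(3(i+2))$ more than the true mean, in expectation. So
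$$2\mathcal R^{\rm rand}\ge n\sum_{i=0}^{\lfloor\tau\rfloor-1}\frac2{3(i+2)}\ge c\,n\Lambda.\qquad\square$$

### A.5 PROOFS OF THE COROLLARIES

**Corollary 3.5.** The deterministic claim combines Theorems 3.1 and 3.3(a,c). For the randomized claim, take $\delta=\Lambda^{-1/2}$ in Theorem 3.2. Its additive term becomes $n\exp(O(\sqrt\Lambda\log^2\Lambda))=n\tau^{o(1)}$. For the lower bound, average Theorem 3.3(b) and (c) with weights $1-1/\Lambda$ and $1/\Lambda$, noting that $(5d)^{-1/d}\to1$. When $\varepsilon\ge\tau^{\alpha-1}$, all additive terms are $o(\varepsilon T)$, and solving for $r$ gives the last claim. $\square$

**Corollary 3.6.** In the proof of Theorem 3.3(b), let the coordinates of $\mu$ be independent copies of $X/\sqrt d$. Let $v_t$ be a fresh sign vector with mean $\mu_{k_t}$. The expected excess loss over the table $\mu$ in round $t$ is again $\mathbb E\|\hat\mu-\mu\|^2/n$. Given the seed, $\hat\mu$ takes at most $2^m$ values, so the converse to the rate–distortion theorem bounds this below by $D_X(r)$.

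For uniform $X$, (F2) gives $D_X(r)\ge\frac2{\pi e}4^{-r}$. For a fair sign, let $q\le\frac12$ be the smaller posterior probability given the reproduction. The distortion is at least $\mathbb E\,4q(1-q)$, and $\mathbb Eh_2(q)\ge1-r$. The quantity $4q(1-q)$ is an increasing convex function of $h_2(q)$: its slope is proportional to $(1-2q)/\operatorname{artanh}(1-2q)$, which increases with $q$. Jensen's inequality gives $D_X(r)\ge4\beta(1-\beta)$.

For the upper bound we use the type covering lemma (Berger, 1971). Over fixed finite alphabets, it covers the length-$p$ words of any type $Q$ to average distortion $\Delta$ with $2^{p(R_Q(\Delta)+o(1))}$ words, uniformly in $Q$. Here $R_Q$ is the rate–distortion function.

Take both alphabets to be a $\delta$-grid of $[-1,1]$. Rounding to the grid changes distortions by $O(\delta)$, and there are polynomially many types. So for large $p$, the cube $[-1,1]^p$ is covered to squared distance $p(D_\pm(r')+O(\delta))$ by $2^{p(r'+\delta)}$ points.

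Run Scout-Ladder with $r'=r-C\delta$ and $\sigma=2^{-r'}$. Encode a reported mean by projecting it onto $[-1/\sqrt d,1/\sqrt d]^p$ and using this cover, scaled by $1/\sqrt d$. For a large enough $C$, and then large $\tau$ and $d$, the count in Step 1 of A.3 gives at most $m$ bits. The right side of (4) becomes $D_\pm(r')+O(\delta)$, and the other steps are unchanged. Hence
$$\tfrac2T\,\mathcal R^{\rm rand}\le D_\pm(r-C\delta)+O(\delta)+O(M\Lambda^2/\tau).$$
As a supremum of convex functions, $D_\pm$ is convex, and so it is continuous on $(0,\infty)$. Choose $\delta$ small, then $\tau$ large, then $d$ large. $\square$
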